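# Reconstructing Polygonal Environments from Visibility: Affine Rigidity of the Space of Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two observers in a polygonal environment can be compared through the area seen by exactly one of them. This paper asks whether such comparisons determine the environment when all coordinates are withheld. The visibility polygons generate a compact metric space, with a measure recording how much floor area has each set of views. We prove that this metric measure space determines every environment that is not star-shaped, and so every environment with a hole, up to an area-preserving affine map. Every measure-preserving isometry is induced by such a map, and no general position is assumed. Consequently, the graph of who sees whom in an equidistributed sequence of agents determines the floor plan up to an affine map. Examples show that rigidity can fail for star-shaped environments, and that it can fail if the measure is discarded.

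## 1. Introduction

This paper is motivated by agents scattered over an unknown environment with no means of measuring position, distance or bearing. Each agent can only tell which of the others are in its line of sight. By counting the agents that exactly one of them sees, two agents can estimate the area of the symmetric difference of their visibility polygons. Banzal, Cortés and Martínez [1] use this area to quantify how a view changes as an observer moves through a known environment. We study the inverse problem: how much of the environment do these numbers remember? A convex room leaves no trace in them, since all views coincide. We show that a single obstacle makes the whole floor plan recoverable.

### Literature Review

The dependence of a visibility polygon on its observer is governed by the reflex vertices that cast shadows, called anchors [10, 7]. For polygons with holes, [1] shows that this dependence is locally Lipschitz in the symmetric difference metric, away from reflex vertices. Our argument adds a reverse inequality and extracts information from the singularities at those vertices. The tangent segments that we use are those of the visibility complex [13].

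Reconstruction has mostly been studied for the visibility graph of the *vertices* [8]. Recognizing these graphs is ∃ℝ-complete for polygons with holes [3], and recent work generates many polygons with a given graph [11]. Uniqueness cannot hold there, because small perturbations of a generic polygon preserve the graph. Known uniqueness theorems use Euclidean measurements. A simple polygon is determined up to similarity by its vertex order and the angles between visible vertices [6, 5]. A generic polygonal domain is determined, among generic domains, by its distribution of interpoint distances [12]. Visibility polygons and visibility graphs of dense samples are standard descriptors of buildings [2, 14], but we know of no uniqueness theorem for these graphs.

The closest results in form concern other objects. Gromov [9] recovers a metric measure space from random distance matrices, and Braun [4] recovers a spacetime from the causal relations among random points. Our passage from samples to an isometry follows Vershik's proof of Gromov's theorem, as does [4].

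### Statement of Contributions

Our main result, Theorem 5.3, applies whenever no boundary point sees the whole environment. It identifies the isomorphisms of the space of views with area-preserving affine maps. The proof first recognizes the views near reflex vertices from the growth of metric balls. It then reads off the areas in which shadows overlap, shows that these areas force a local affine structure, and glues the local structures together. Corollary 5.4 deduces that binary line-of-sight data determine the environment, as well as the position of every agent with two distinct lines of occlusion. Unlike [6, 12], this uses no lengths, angles, boundary order or genericity.

## 2. Preliminaries

### 2.A. Notation

Let $\mu$ be Lebesgue measure on $\mathbb R^2$, and let
$$d(X,Y)=\mu(X\,\Delta\,Y)=\|\mathbf 1_X-\mathbf 1_Y\|_{L^2}^2 .$$
When sets are regarded as points of this metric space, we ignore null sets. An affine map is *equi-affine* if its determinant is $\pm1$. Primed symbols refer to a second environment.

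### 2.B. Visibility in Polygonal Environments

An *environment* $F$ is the closure of a bounded connected open set $\Omega=\operatorname{int}F$ whose boundary consists of finitely many disjoint simple closed polygons. Its diameter is $D$. Vertices have interior angle different from $\pi$, and are *reflex* if the angle exceeds $\pi$. Every other point of $F$ is called *non-reflex*. A line is *special* if it contains two vertices.

The visibility polygon of $x\in F$ is $S(x)=\{y:[x,y]\subset F\}$. Visibility is a closed relation. The *kernel* $\ker F=\{x:S(x)=F\}$ is compact and convex. If it is non-empty, then $F$ is *star-shaped* and has no holes.

Let $p\subset F$ be polygonal with positive area. A point $z\in\Omega$ is a *window point* of $p$ if $p$ meets a small disc about $z$ in a half-disc. The line bounding this half-disc is a *window line*, and a segment of window points is a *window*. The remaining sides of $p$ lie on edges of $F$. The closed inner half-planes of these edges are the *wall half-planes* of $p$. We use two elementary properties.

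**(P1)** Let $z\in\Omega$ see $x$. If $[z,x)$ meets $\partial F$, it first does so at a reflex vertex. Otherwise, $F$ coincides with its tangent cone at $x$ on a thin convex neighborhood of $[z,x]$. In the latter case, if $x$ is non-reflex, all points of $F$ near $x$ see all points near $z$.

**(P2)** If $p$ has no window line, then $p=F$. If its only window line is $L$, then $p$ is a union of components of $\Omega\setminus L$.

## 3. Problem Formulation

The *view space* of $F$ is $(M,d,\nu)$, where $M$ is the $d$-closure of $\{S(x):x\in\Omega\}$ and
$$\nu(E)=\mu\{x\in\Omega:S(x)\in E\}.$$
Elements of $M$ are *views*. An *isomorphism* $\phi:M\to M'$ is a bijective isometry carrying $\nu$ to $\nu'$. It treats views as abstract points and need not respect their shapes.

An equi-affine map $A$ with $AF=F'$ induces the isomorphism $p\mapsto Ap$, so this much ambiguity is unavoidable. We address three questions.

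- **Q1 (Intrinsic structure).** Can shadows be recognized from $(M,d,\nu)$ alone?
- **Q2 (Rigidity).** Is every isomorphism induced by an equi-affine map?
- **Q3 (Binary data).** Does mutual visibility among unlocated agents determine $F$?

## 4. Intrinsic Structures of the View Space

This section addresses Q1 for an arbitrary environment.

### 4.A. Arms and Corner Views

Let $a$ be a reflex vertex with interior angle $\gamma$. Measure directions $e_\theta$ from one of its edges, so that those entering $\Omega$ have $0<\theta<\gamma$. Let $R_a(\theta)$ be the open segment from $a$ in direction $e_\theta$ to the first boundary point, and let $r_a(\theta)$ be its length. The function $r_a$ is smooth and positive at directions of non-special lines.

For $\theta\in(0,\gamma-\pi)\cup(\pi,\gamma)$, we call $\alpha=R_a(\theta)$ an *arm* with *apex* $a$. Its *opposite* is the arm $\alpha^*=R_a(\theta\pm\pi)$. We write $\bar\alpha$ for $\alpha$ together with its far endpoint, but without $a$.

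An arm is *regular* if its line is not special. In the language of [1], an observer on a regular arm $\alpha$ has anchor $a$ and projected ray $\alpha^*$. The regular arms form finitely many open intervals. For an interval $I$ of arms, $\langle I\rangle$ denotes their union.

For $0\le\theta\le\gamma$, define the *corner view*
$$\rho_a(\theta)=\bigcup\{R_a(\psi):0<\psi<\gamma,\ |\psi-\theta|<\pi\}.$$
It is continuous in $\theta$ and equals $S(a)$ on $[\gamma-\pi,\pi]$. If $\alpha=R_a(\theta)$ is a regular arm, we call $\rho(\alpha):=\rho_a(\theta)$ its *root*. All but finitely many corner views are roots. For an interval $I$ of regular arms with ends $\alpha_1,\alpha_2$,
$$\mathbf 1_{\rho(\alpha_1)}-\mathbf 1_{\rho(\alpha_2)}=\pm\mathbf 1_{\langle I^*\rangle}.\tag{4.1}$$
The definition also gives the following property.

**(P3)** A corner view has a window on a non-special line only if it is a root $\rho(\alpha)$, and that window is then $\alpha^*$. In particular, a root equals $\rho_a(\theta)$ for just one pair $(a,\theta)$.

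Part (i) of the next lemma is from [1]. We include a proof for completeness.

**Lemma 4.1 (Limits of visibility polygons).**

(i) *The map $S$ is locally Lipschitz at every non-reflex point.*

(ii) *If $x_k=a+t_ke_{\theta_k}\in\Omega$, with $t_k\to0^+$ and $\theta_k\to\theta$, then $S(x_k)\to\rho_a(\theta)$.*

*Hence $M$ is compact, and consists of the corner views and the $S(x)$ with $x$ non-reflex.*

*Proof.* Let $x_k\to x$, and let $z\in\Omega$ lie on no line joining $x$ to a vertex other than $x$. If $z\notin S(x)$, then eventually $z\notin S(x_k)$. If $z\in S(x)$, then $[z,x)\subset\Omega$ and (P1) applies. For non-reflex $x$, it shows that eventually $z\in S(x_k)$. In case (ii), it shows that $z\in R_a(\psi)$ is eventually visible if $|\psi-\theta|<\pi$, and eventually hidden if $|\psi-\theta|>\pi$. Dominated convergence gives (ii) and continuity at non-reflex points.

Now let $[y_1,y_2]\subset\Omega$ and $z\in\Omega$. If the triangle $zy_1y_2$ contains no reflex vertex, then by (P1) the points of $[y_1,y_2]$ that see $z$ form an open and closed subset. If it contains a reflex vertex $b$, then $z$ lies in the cone opposite to the angle $y_1by_2$. Therefore
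$$d(S(y_1),S(y_2))\le\tfrac12D^2\sum_{b\text{ reflex}}\angle y_1by_2 .$$
Since $\Omega$ is locally convex at non-reflex points, (i) follows. The last assertion follows by passing to subsequences. ∎

**Lemma 4.2 (Reverse Lipschitz inequality).** *Let $H$ be a window line or a wall half-plane of a view $p$. There is $c>0$ such that $d(p,S(y))\ge c\operatorname{dist}(y,H)$ for all $y\in F$.*

*Proof.* Choose a disc $B$ of radius $2\eta$, centered on the corresponding side of $p$, such that $p\cap B$ is a half-disc. Take $B\subset\Omega$ for a window and $B\cap F=B\cap H$ for a wall. Let $\sigma$ be the middle half of the bounding diameter.

Let $y\notin H$. If $y\in B$, we are in the window case and $S(y)\supset B$, so $d(p,S(y))\ge2\pi\eta^2$. Otherwise, on a ray from $y$ through $\sigma$, consider the two segments of length $\eta$ just before and just after $\sigma$. For a window, they are both visible or both hidden, while exactly one lies in $p$. For a wall, the second lies in $p$ and is hidden.

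The segment $\sigma$ subtends an angle of at least $2\eta\operatorname{dist}(y,H)/D^2$ at $y$. Integration in polar coordinates gives $d(p,S(y))\ge\eta^3\operatorname{dist}(y,H)/D^2$. ∎

In particular, all window lines and wall half-planes of $S(x)$ contain $x$, and those of $\rho_a(\theta)$ contain $a$.

### 4.B. A Metric Test for Lying on an Arm

A view $p$ is *incident* to a regular arm $\alpha$ if
$$d(p,\rho(\beta))=d(p,\rho(\alpha))+d(\rho(\alpha),\rho(\beta))\quad\text{for all arms }\beta\text{ near }\alpha.\tag{4.2}$$

**Lemma 4.3 (Characterization of incidence).** *Let $\alpha$ be a regular arm with line $L$, and let $x$ be non-reflex.*

(i) *The only corner view incident to $\alpha$ is $\rho(\alpha)$. The view $S(x)$ is incident to $\alpha$ if and only if $x\in\bar\alpha$.*

(ii) *The windows of $S(x)$ on non-special lines are the arms $\beta^*$ with $\beta$ regular and $x\in\bar\beta$.*

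(iii) *At most one view is incident to $\alpha$ and has $L$ as its only window line.*

*Proof.* (i) Equation (4.2) says that $p$ agrees with $\rho(\alpha)$ on $\rho(\alpha)\,\Delta\,\rho(\beta)$. By (4.1), incidence thus means agreement on $\langle I^*\rangle$ for some neighborhood $I$ of $\alpha$. This makes $\alpha^*$ a window of $p$, so (P3) settles the corner views.

The chord $\bar\alpha\cup\{a\}\cup\overline{\alpha^*}$ ends transversally in the interiors of two edges. Near it, $F$ is a convex set with the exterior wedge at $a$ removed. For small $I$, a point of $\bar\alpha$ therefore sees exactly $\rho(\alpha)\cap\langle I^*\rangle$ within $\langle I^*\rangle$, whereas a point of $\overline{\alpha^*}$ sees all of $\langle I^*\rangle$. If $S(x)$ is incident to $\alpha$, then $x\in L$ and $x$ sees $\alpha^*$. So $x$ lies on the chord, and hence in $\bar\alpha$.

(ii) Let $z$ be a window point with a non-special window line. Then $x$ lies on that line and sees $z$, but does not see a neighborhood of $z$. By (P1), there is a reflex vertex between them, and it is the only vertex on the line. Thus $x\in\bar\beta$ and $z\in\beta^*$ for a regular arm $\beta$ at that vertex. The converse follows from (i).

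(iii) By (i), such a view is swept out by segments issuing from $\bar\alpha$ or from $a$. Up to a null set, it has one connected part on each side of $L$, and both parts border $\alpha$. By (P2), it is the union of the two components of $\Omega\setminus L$ bordering $\alpha$. ∎

The lemma has the following consequence.

**(P4)** If $x\in\Omega$ lies on no special line, then $S(x)$ is determined by the set of arms through $x$.

Indeed, if there is no arm, then $S(x)=F$. If there is one, (iii) applies. Two arms determine $x$ itself.

### 4.C. Recognizing Roots by the Growth of Balls

Call a view $p$ *thin* if $\nu(\mathbb B_\epsilon(p))/\epsilon^2\to0$ as $\epsilon\to0$, and *thick* if this ratio tends to $\infty$. Here $\mathbb B_\epsilon(p)$ is the open ball in $M$.

**Proposition 4.4 (Thin and thick views).**

(i) *Every root $\rho(\alpha)$ is thin or thick, and its type is locally constant in $\alpha$. A thick root has only one window line.*

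(ii) *With finitely many exceptions, every thin view is a root, and every thick view has one window line and is incident to exactly one regular arm.*

*Proof.* (i) Let $p=\rho(\alpha)$, where $\alpha$ has apex $a$ and line $L$. Put $Y_\epsilon=\{y\in\Omega:d(p,S(y))<\epsilon\}$.

**Case 1:** *There is a set $H$ disjoint from $\alpha$ which is either a window line of $p$, or a wall half-plane with $a\in\partial H$.*

The line $\partial H$ is special, so it differs from $L$. Hence $\operatorname{dist}(y,H)\ge c|y-a|$ on a cone around $\alpha$. No non-reflex $y$ has $S(y)=p$, since it would lie in $\bar\alpha$ by Lemma 4.3 and in $H$ by Lemma 4.2.

By Lemma 4.1 and (P3), every sequence in $\Omega$ with $S(y_k)\to p$ therefore tends to $a$ in the direction of $\alpha$. Thus $Y_\epsilon$ lies in a cone at $a$ of aperture $o(1)$. By Lemma 4.2, it also lies within distance $O(\epsilon)$ of $a$. So $p$ is thin.

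**Case 2:** *There is no such $H$.*

Then $L$ is the only window line, and an initial piece of $\alpha$ lies in every wall half-plane. Fix $y$ in this piece. A generic segment from a point of $p$ to $y$ cannot leave $p$, since that would put $y$ strictly beyond the line of a side. A generic segment in $\Omega$ starting at $y$ cannot leave $p$ either, since it cannot cross $L$. Thus $S(y)=p$. Lemma 4.1(i), applied along a compact part of this piece, gives $\mu(Y_\epsilon)\ge c\epsilon$. So $p$ is thick.

A small rotation of $\alpha$ does not change the sides of $\rho(\alpha)$ on special lines through $a$, nor the position of $\alpha$ relative to those lines. Hence it does not change the case.

(ii) Discard the corner views that are not roots, the view $F$, and the views whose only window line is special. By (P2), these are finitely many. Roots satisfy the claim by (i) and Lemma 4.3.

Any other view is $S(x)$ with $x$ non-reflex, and is not thin by Lemma 4.1(i). If it has two window lines, Lemma 4.2 confines $Y_\epsilon$ to a parallelogram of area $O(\epsilon^2)$, so it is not thick. If it has one window line, Lemma 4.3 gives exactly one incident arm. ∎

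## 5. Does the View Space Determine the Environment?

We now address Q2 and Q3. Until Section 5.C, $\phi:M\to M'$ is a fixed isomorphism.

### 5.A. Local Rigidity

**Proposition 5.1 (Correspondence of arms).** *There are sets $\mathcal A,\mathcal A'$ containing all but finitely many regular arms of $F,F'$, with $\mathcal A^*=\mathcal A$, and a homeomorphism $\Phi:\mathcal A\to\mathcal A'$ such that $\phi(\rho(\alpha))=\rho'(\Phi\alpha)$. A view $p$ is incident to $\alpha\in\mathcal A$ if and only if $\phi(p)$ is incident to $\Phi\alpha$. For compact intervals $I,J\subset\mathcal A$,*
$$\mu(\langle I\rangle\cap\langle J\rangle)=\mu(\langle\Phi I\rangle\cap\langle\Phi J\rangle),\tag{5.1}$$
$$\mu(\langle I^*\rangle\cap\langle J^*\rangle)=\mu(\langle(\Phi I)^*\rangle\cap\langle(\Phi J)^*\rangle).\tag{5.2}$$

*Proof.* The map $(a,\theta)\mapsto\rho_a(\theta)$ is continuous on a compact space, and each root has one preimage. So $\rho$ is a homeomorphism from the regular arms onto the roots.

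The map $\phi$ preserves thinness and thickness. By Proposition 4.4, it matches the thin roots of $F$ and $F'$, up to finitely many. The corresponding arms form open sets, so (4.2) shows that incidence to them is preserved.

By Proposition 4.4 and Lemma 4.3(iii), outside a finite set the thick views correspond injectively to their incident arms. Such a view is a root exactly when the root of its arm is not thin. We have just seen that $\phi$ preserves this condition, with finitely many exceptions. Hence $\phi$ also matches the thick roots, up to finitely many.

This defines $\Phi$. We discard finitely many more arms to obtain $\mathcal A^*=\mathcal A$. Incidence to every arm of $\mathcal A$ is now preserved by (4.2).

The views incident to some arm of $I$ form a $\sigma$-compact set. By Lemma 4.3, its preimage under $S$ in $\Omega$ is $\langle I\rangle$. Since $\phi$ preserves measure, (5.1) follows.

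Finally, let $p_1,p_2$ and $q_1,q_2$ be the roots at the ends of $I$ and $J$. Polarization in $L^2$ and (4.1) give
$$2\mu(\langle I^*\rangle\cap\langle J^*\rangle)=|d(p_1,q_1)+d(p_2,q_2)-d(p_1,q_2)-d(p_2,q_1)|,$$
which proves (5.2). ∎

We do not yet know that $\Phi$ takes opposite arms to opposite arms. Call an equi-affine map $A$ a *chart* at $\alpha\in\mathcal A$ if
$$A\xi=\Phi\xi\quad\text{and}\quad A\xi^*=(\Phi\xi)^*\qquad\text{for all arms }\xi\text{ near }\alpha.$$
An arm has at most one chart, because the images of the apex and of nearby far endpoints are prescribed.

**Proposition 5.2 (Crossing arms share a chart).** *If distinct arms $\alpha,\beta\in\mathcal A$ intersect, they have a common chart. So do $\alpha^*$ and $\beta^*$.*

*Proof.* The apexes $a,b$ are distinct, and the crossing is transversal. Choose small disjoint intervals $I\ni\alpha$ and $J\ni\beta$ such that every arm of $I$ crosses every arm of $J$. By (5.1), the apexes $a',b'$ of $\Phi I,\Phi J$ are also distinct. Make equi-affine changes of coordinates so that $a=a'=(0,0)$ and $b=b'=(1,0)$.

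Parametrize the lines through these points by $X=uY$ and $X-1=vY$. They meet at $(u,1)/(u-v)$, and
$$dX\,dY=|u-v|^{-3}\,du\,dv .$$
Write $\Phi$ as $u\mapsto f(u)$ on $I$ and $v\mapsto g(v)$ on $J$. Equation (5.1) with equal intervals shows that $\Phi$ preserves the measure $\frac12r_a(\theta)^2d\theta$. So $f$ and $g$ are smooth with non-vanishing derivatives.

Apply (5.1) to all pairs of subintervals. It follows that almost all pairs of image arms cross, and that
$$|f(u)-g(v)|^3=|f'(u)g'(v)|\,|u-v|^3 ,$$
first almost everywhere and then everywhere by continuity. By Lemma A.1, $f(u)=su+c$ and $g(v)=sv+c$ with $s=\pm1$.

The equi-affine map $A(X,Y)=(X+scY,\,sY)$ fixes $a,b$ and acts in the same way on both families of lines. It takes crossing points to crossing points, so it maps the half-line of each $\xi\in I\cup J$ to that of $\Phi\xi$. Both $A$ and $\Phi$ preserve the areas of all subsectors, so the lengths agree and $A\xi=\Phi\xi$. Equation (5.2) with equal intervals likewise gives $A\xi^*=(\Phi\xi)^*$.

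The map $\xi\mapsto(\Phi(\xi^*))^*$ also satisfies (5.1) and (5.2). The same argument applied to it produces a common chart at $\alpha^*$ and $\beta^*$. ∎

### 5.B. Global Rigidity

**Theorem 5.3 (Affine rigidity of the view space).** *Suppose that no point of $\partial F$ sees all of $F$. Let $F'$ be any environment, and let $\phi:M\to M'$ be an isomorphism. Then there is a unique equi-affine map $A$ such that $AF=F'$ and $\phi(p)=Ap$ for every view $p$.*

The hypothesis holds whenever $F$ is not star-shaped, and in particular whenever $F$ has a hole.

*Proof.* Call a line *exceptional* if it is special or contains an arm outside $\mathcal A$. These finitely many lines cut $\Omega$ into convex open *cells*. Define exceptional lines of $F'$ in the same way.

*(Step 1: Each reflex vertex has at most two charts.)* Let $a$ be reflex. Since $S(a)\ne F$, it has a window point $z$, lying on a special line through $a$. Let $\psi$ be the direction of $z$. Measuring angles from the other edge if necessary, we may assume $\psi\le\pi$. Every opposite pair of arms of $\mathcal A$ at $a$ has exactly one member with direction in $(\psi,\psi+\pi)$. Take two such members $\alpha_1,\alpha_2$, with directions $\theta_1<\theta_2$.

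Let $x_k\in\alpha_2$ tend to $a$, avoiding exceptional lines. Then $S(x_k)\to\rho(\alpha_2)$, and $\rho(\alpha_2)$ agrees with $S(a)$ near $z$. So $S(x_k)$ has window points $z_k\to z$. By Lemma 4.3(ii), $x_k$ lies on an arm $\beta_k\in\mathcal A$ whose apex lies on $[x_k,z_k]$.

Since $\psi<\theta_1<\theta_2<\psi+\pi$, for large $k$ this segment misses $a$ and crosses $\alpha_1$ at a point tending to $a$. The apex of $\beta_k$ is a different vertex, so it stays away from $a$. Hence $\beta_k$ crosses both $\alpha_1$ and $\alpha_2$.

By Proposition 5.2, the arms of $\mathcal A$ at $a$ on one side of the line $az$ share a chart, and so do their opposites. Let $\Pi(a)$ be the unordered pair of these two charts, which may be equal.

*(Step 2: Charts of cells.)* The arms at a vertex lying between consecutive exceptional lines fill a triangle with sides on exceptional lines. Thus a cell $U$ met by one arm at $a$ is covered by arms at $a$. By Step 1 and Proposition 5.2, all arms meeting $U$ share a chart $A_U$, and their opposites share a chart $B_U$. A cell met by no arm lies in $\ker F$. Every other cell is disjoint from $\ker F$.

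*(Step 3: The pair of charts is the same everywhere.)* The kernel is a compact convex subset of $\Omega$, so $\Omega\setminus\ker F$ is connected. It therefore suffices to compare two cells $U^+,U^-$ meeting at a point $x\in\Omega\setminus\ker F$ that lies on exactly one exceptional line $L$.

If $S(x)$ has a window line other than $L$, then an arm of $\mathcal A$ passes through $x$ and meets both cells. So $A_{U^+}=A_{U^-}$ and $B_{U^+}=B_{U^-}$.

Otherwise, $L$ is the only window line. By (P1), the segment from $x$ to a window point meets $\partial F$. The first component $[b,c]$ of this intersection is either a reflex vertex or an edge with reflex ends. Draw $L$ horizontally, with $x$ to the left of $b$, and with $U^-$ and the exterior near $[b,c]$ below $L$. Choose $w\in L\cap\Omega$ just to the right of $c$, on no other exceptional line.

Near $[x,w]$, the only obstruction is a convex region under $[b,c]$. Hence:

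- Points just below $x$ lie on arms at $b$ whose opposites pass just above $w$.
- Points just above $x$ lie on arms at $c$ whose opposites pass just below $w$.
- If $b\ne c$, points just above the midpoint of $[b,c]$ lie on arms at both vertices.

It follows that
$$\{A_{U^-},B_{U^-}\}=\Pi(b)=\Pi(c)=\{A_{U^+},B_{U^+}\}.$$
Thus there is one pair $\{A,B\}$ for all reflex vertices. We also record that the arms meeting the cells above and below $w$ have charts $B_{U^-}$ and $B_{U^+}$, respectively.

*(Step 4: Both charts map $F$ onto $F'$.)* For each $\alpha\in\mathcal A$, the map $A$ is a chart at $\alpha$ or at $\alpha^*$. In either case $A\alpha\subset F'$. Taking closures gives $A(\operatorname{cl}(\Omega\setminus\ker F))\subset F'$. If the kernel is null, this says that $AF\subset F'$.

If the kernel has positive area, then the view $F$ is an atom of $\nu$. By Lemma 4.2, no view with a window is an atom. So $\phi(F)=F'$, the kernel of $F'$ is non-empty, and $F'$ has no holes. Since $F'$ contains the closed convex curve $A(\partial\ker F)$, it contains $A(\ker F)$. Again $AF\subset F'$.

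The two environments have equal area, so $AF=F'$. Likewise, $BF=F'$.

*(Step 5: The charts induce $\phi$.)* Let $U$ be met by arms. Since $\phi$ preserves measure, for almost every $y\in U$ we have $\phi(S(y))=S'(y')$ with $y'\in\Omega'$ on no exceptional line. By Proposition 5.1, the arms through $y'$ are the $\Phi$-images of the arms through $y$. These are also the arms through $A_Uy$. By (P4), $S'(y')=S'(A_Uy)$. Continuity now gives
$$\phi(S(y))=A_US(y)\qquad\text{for all }y\in\Omega\cap\operatorname{cl}U.\tag{5.3}$$
On cells in the kernel, this identity holds with either chart, by Step 4.

*(Step 6: The two charts coincide.)* Suppose $A\ne B$, and put $G=B^{-1}A$, so that $GF=F$. Both maps occur as $A_U$. Hence some pair of adjacent cells as in Step 3 has $A_{U^+}\ne A_{U^-}$. This pair falls under the second case of that step, and it also has $B_{U^+}\ne B_{U^-}$. Applying (5.3) on both sides of $x$ and of $w$ gives
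$$GS(x)=S(x),\qquad GS(w)=S(w).$$

Since $L$ is the only window line of $S(x)$, we have $GL=L$. So $G$ preserves the bounded sets
$$X_x=\{y\in L\cap\Omega:S(y)=S(x)\},\qquad X_w=\{y\in L\cap\Omega:S(y)=S(w)\}.$$
A point of $L$ to the right of $c$ cannot see the points just below $x$. Thus $X_x$ lies to the left of $b$. Similarly, $X_w$ lies to the right of $c$. The midpoints of their closed convex hulls are two distinct fixed points of $G$, so $G$ fixes $L$ pointwise.

Near $w$, the set $S(x)$ is the upper half-disc, so $G$ does not exchange the sides of $L$. Being equi-affine, $G$ is then a shear along $L$. A shear preserving the bounded set $F$ is the identity, contradicting $A\ne B$.

By (5.3) and density, $\phi(p)=Ap$ for every view. Any equi-affine map inducing $\phi$ sends $\rho(\alpha)$ to $\rho'(\Phi\alpha)$, and so is a chart. This proves uniqueness. ∎

### 5.C. Mapping from Line-of-Sight Data

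We turn to Q3. A sequence in $\Omega$ is *equidistributed* if its empirical measures converge weakly to normalized area. Independent uniform points have this property almost surely.

**Corollary 5.4 (Who sees whom determines the floor plan).** *Let $F$ be as in Theorem 5.3, and let $F'$ be any environment.*

(i) *Let $(x_i)$ and $(x_i')$ be equidistributed in $\Omega$ and $\Omega'$. Suppose that $x_i$ sees $x_j$ exactly when $x_i'$ sees $x_j'$. Then there is an affine map $A$ with $AF=F'$ and $S'(x_i')=AS(x_i)$ for all $i$. Moreover, $x_i'=Ax_i$ whenever $S(x_i)$ has two window lines.*

(ii) *The visibility graphs of $N$ independent uniform points in $F$ and in $F'$ have the same law for every $N$ if and only if $F'$ is an affine image of $F$.*

*Proof.* (i) Rescale both environments to unit area. Visibility polygons have null boundaries, so
$$d(S(x_i),S(x_j))=\lim_{N\to\infty}\frac1N\,\#\{k\le N:x_k\text{ sees exactly one of }x_i,x_j\}.$$
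Thus $S(x_i)\mapsto S'(x_i')$ is a well-defined isometry between dense subsets of compact spaces. It extends to a bijective isometry $\phi:M\to M'$.

For continuous $h$ on $M'$, averaging along the two sequences gives $\int h\circ\phi\,d\nu=\int h\,d\nu'$. So $\phi$ is an isomorphism, and Theorem 5.3 applies. The last claim holds because an observer lies on all window lines of its view.

(ii) If the laws agree for all $N$, the infinite adjacency matrices have a common law. The matrices realized by equidistributed sequences in $\Omega$ form an analytic set of full measure, and the same holds for $\Omega'$. Choose a matrix in both sets and apply (i). The converse is immediate. ∎

**Remark 5.5 (Agents that cannot be localized).** If an agent off the special lines has at most one window line, then by (P4) it shares its view with a whole segment of positions. So (i) localizes almost every agent whose position is determined by its view. •

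## 6. Examples

Neither the hypothesis on the kernel nor the measure can be dropped from Theorem 5.3.

### 6.A. Star-Shaped Rooms with Isomorphic View Spaces

For $0\le s<\frac12$, let $F_s$ have consecutive vertices
$$(0,0),\ (0,-1),\ (1,0),\ (1+s,1-s),\ (0,1),\ (-1,0).$$
This is a convex polygon with the open third quadrant removed. Its part in the first quadrant is its kernel, and has area $1$. The rest consists of two triangles independent of $s$.

Any measure-preserving bijection $F_s\to F_t$ fixing these triangles preserves visibility almost everywhere. So the view spaces are isomorphic, and the random visibility graphs have the same laws.

An affine map $F_s\to F_t$ must fix the only reflex vertex and permute its two neighbors. It is therefore the identity or the exchange of coordinates, which forces $s=t$.

### 6.B. Rooms That the Metric Alone Cannot Distinguish

For $1\le\lambda\le\frac32$, take the convex pentagon with vertices
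$$(-3,-2),\ (3,-2),\ (4,-\lambda),\ (3,0),\ (-1,3),$$
and remove the notch $\{|X|<1,\ Y<0\}$. The resulting environment $F_\lambda$ has two legs and two reflex vertices, $a=(-1,0)$ and $b=(1,0)$. No point sees both vertical walls, so it is not star-shaped.

Let $W_\lambda$ be the quadrilateral with vertices $b,(3,-2),(4,-\lambda),(3,0)$. It has area $3$, and $F_\lambda\setminus W_\lambda$ does not depend on $\lambda$. Every view $p$ meets $W_\lambda$ in the part above a ray from $b$. These parts are nested, so writing $m(p)$ for their areas gives
$$d(p,q)=d(p\setminus W_\lambda,\,q\setminus W_\lambda)+|m(p)-m(q)|.$$

We claim that the set of pairs $(p\setminus W_\lambda,m(p))$ is independent of $\lambda$. Consider observers on the arm from $b$ in direction $(-1,t)$, where $0<t<1$. Their value of $m$ depends only on $t$, and ranges over $(0,3)$. Outside $W_\lambda$, they see the upper room and a part of the left leg cut off by a line through $a$. Each such arm runs from $b$ past $(-1,2t)$, so every non-empty such part occurs for every $t$. These pairs therefore fill a product set independent of $\lambda$.

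Every other observer sees all of $W_\lambda$ or none of it. The rest of its view is independent of $\lambda$, and for an observer in $W_\lambda$ it depends only on the direction from $b$. Taking closures proves the claim. So all the spaces $M(F_\lambda)$ are isometric.

An affine map between two of these environments permutes $a,b$ and their neighbors $(\pm1,-2)$. It is thus the identity or the reflection $X\mapsto-X$. The vertex $(-1,3)$ rules out the reflection. Hence the $F_\lambda$ are pairwise affinely inequivalent.

## 7. Conclusions

We have shown that differences between views, together with how often the views occur, determine every polygonal environment that is not star-shaped up to an equi-affine map. Line-of-sight relations among equidistributed agents then suffice to map the environment and to localize the agents as far as their views allow.

Three questions remain open. Our results concern exact or infinite data, and give no rate of reconstruction from $N$ agents. We have not classified the rigid environments whose kernel meets the boundary. Finally, the example of Section 6.B has no hole, and we do not know whether the metric alone determines every environment that has one.

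## Appendix A. Auxiliary Result for Proposition 5.2

The following computation uses the classical identity behind Liouville's solution of the equation $\partial_u\partial_v h=e^h$.

**Lemma A.1 (Area-preserving maps of two pencils of lines).** *Let $f,g$ be smooth functions with non-vanishing derivatives on disjoint open intervals. Suppose that*
$$|f(u)-g(v)|^3=|f'(u)g'(v)|\,|u-v|^3\quad\text{for all }u,v.$$
*Then $f(u)=su+c$ and $g(v)=sv+c$ for some $s\in\{1,-1\}$ and $c\in\mathbb R$.*

*Proof.* The right side never vanishes, so we may take logarithms. Applying $\partial_u\partial_v$ removes the terms $\log|f'(u)|$ and $\log|g'(v)|$, and leaves
$$\frac{f'(u)g'(v)}{(f(u)-g(v))^2}=\frac1{(u-v)^2}.$$
Substituting this into the hypothesis gives $|f(u)-g(v)|=|u-v|$. By continuity, $f(u)-g(v)=s(u-v)$ with a constant sign $s$. Thus $f(u)-su=g(v)-sv$, and both sides are constant. ∎
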